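# Approximate Hierarchical Agglomerative Clustering with Subquadratic Work and Polylogarithmic Depth in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Agglomerative Clustering (HAC) is difficult to scale for two reasons: it examines quadratically many pairs, and each merge depends on earlier ones. We show that both obstacles can be removed at once, in the worst case and in every dimension, if each merge may be within a factor $1+\varepsilon$ of the best one. For $n$ points in $\mathbb R^d$ with polynomially bounded aspect ratio, we compute such a hierarchy for Ward's, average and weighted linkage in polylogarithmic depth and $\tilde O(dn^{2-\Omega(\varepsilon)})$ work. For Ward's linkage, polylogarithmic depth was previously known only for $d=O(\log\log n/\log\log\log n)$, even with arbitrary polynomial work. We also obtain a deterministic parallel algorithm for Ward's linkage, and sequential algorithms with running time $\tilde O(dn^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))})$ for all three linkages. Complete linkage behaves differently. It admits polylogarithmic depth, but under the Orthogonal Vectors conjecture even a $1.1$-approximation needs essentially quadratic work.

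## 1 Introduction

Hierarchical Agglomerative Clustering (HAC) builds a tree over a data set by repeatedly merging the two closest clusters. It is a standard way to organize collections of high-dimensional vectors, and Ward's and average linkage are among the most common measures of closeness. The classical algorithms take quadratic time and perform one merge after another.

Sumengen et al. (2021) ran exact HAC on a billion points with Reciprocal Agglomerative Clustering (RAC), which merges all reciprocal nearest neighbors in parallel. Their speedup guarantees need assumptions on the input, and they gave an instance that takes $\Omega(n)$ rounds. Their billion-point experiment also replaces the point set by a sparse neighbor graph. This leaves the question of what can be guaranteed for every point set.

Exact answers face known obstacles. The first merge solves a closest pair problem, and exact average linkage on graphs is P-complete (Dhulipala et al., 2022). It is therefore usual to let each merge be within a factor $1+\varepsilon$ of the best one. Abboud et al. (2019) gave subquadratic approximation algorithms for Ward's and average linkage, but these are sequential. Bateni et al. (2025) achieved polylogarithmic depth for Ward's linkage when $d=O(\log\log n/\log\log\log n)$. They also proved that centroid linkage is CC-hard in high dimensions, and offered this as evidence that low dimension is needed for their class of linkages, which includes Ward's. We show that Ward's linkage needs no restriction on the dimension, and that the work can be subquadratic at the same time.

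Section 2 gives definitions and discusses earlier techniques. Section 3 describes our algorithm for Ward's linkage, Threshold Agglomerative Clustering (TAC). In Section 4 we prove that it has polylogarithmic depth and $\tilde O(dn^{2-\Omega(\varepsilon)})$ work (Theorem 1). We then give a negative result for complete linkage (Theorem 9), prove the same upper bounds for average and weighted linkage (Theorem 10), and show that for average linkage the output is exact on trees that are stable with a margin (Theorem 12). Section 5 implements the geometric primitives and derives the faster sequential algorithms (Theorem 13).

## 2 Hierarchical Agglomerative Clustering

The input is a set $X$ of $n\ge2$ points in $\mathbb R^d$ whose pairwise distances lie in a given range $[1,\Phi]$. HAC starts from singletons and repeatedly merges the pair of clusters that minimizes a linkage function $W$. Table 1 lists the linkages we consider, where $\mu_A$ is the centroid of $A$. We omit single linkage, which is a spanning tree problem.

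**Table 1: Linkage functions**

| | Definition |
|---|---|
| Ward | $W(A,B)=\lVert\mu_A-\mu_B\rVert^2\big/\big(1/\lvert A\rvert+1/\lvert B\rvert\big)$ |
| Average | $W(A,B)=\sum_{x\in A,y\in B}\lVert x-y\rVert\big/\big(\lvert A\rvert\lvert B\rvert\big)$ |
| Weighted | distance on singletons, and $W(A\cup B,C)=\big(W(A,C)+W(B,C)\big)/2$ |
| Complete | $W(A,B)=\max_{x\in A,y\in B}\lVert x-y\rVert$ |

The *floor* of a clustering is the least linkage value between two of its clusters.

**Definition 1.** A hierarchy is *$(1+\varepsilon)$-approximate* if its merges can be performed in an order in which each has value at most $1+\varepsilon$ times the current floor.

Throughout, $0<\varepsilon\le1$, and $\tilde O$ hides factors polynomial in $\log(nd\Phi)$ and $1/\varepsilon$. We measure work and depth on a PRAM with unit-cost real arithmetic and sampling. Sorting, prefix sums and maximal matching (Israeli and Shiloach, 1986) have deterministic algorithms with near-linear work and polylogarithmic depth. "With high probability" means with probability $1-n^{-C}$ for any desired constant $C$.

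Average, weighted and complete linkage are *reducible* under every merge:
$$W(A\cup B,C)\ge\min\{W(A,C),W(B,C)\}.\tag{1}$$
Ward's linkage satisfies (1) for exact merges but can violate it for approximate ones. Approximate merges can therefore lower the floor, and successive losses can accumulate. This is the main difficulty.

Earlier parallel algorithms avoid this difficulty or confine it. ParHAC (Dhulipala et al., 2022) approximates average linkage on a similarity graph in polylogarithmic depth, with work near-linear in the number of edges. It relies on reducibility, and an all-pairs graph has quadratic size. We borrow its geometric thresholds and, for average linkage, its idea of letting a cluster absorb a small fraction of its own size at once. Bateni et al. (2025) control the losses of Ward's linkage by packing arguments, whose cost is exponential in the dimension. We also use the filtering argument of Lattanzi et al. (2011), the simplex bound of Rankin (1955), and locality-sensitive hashing (Indyk and Motwani, 1998; Datar et al., 2004).

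## 3 Threshold Agglomerative Clustering

Until Section 4.4, $W$ is Ward's linkage. TAC rests on three ideas.

First, we bias $W$ slightly according to cluster size. For the biased linkage, a nearly optimal merge of two clusters of comparable size satisfies (1). So does the merge of a cluster into its own nearest neighbor when that neighbor is larger, whether or not the relation is reciprocal.

Second, if many clusters of similar size choose the same much larger neighbor, then two of them are close enough to merge with each other. This holds in every dimension and replaces packing.

Third, we choose merges from a random sample of the pairs. This overlooks some close pairs, but so few that hashing can list all those well below the current threshold. We remove these by running the same procedure with full information.

Let $H_a=\sum_{i\le a}1/i$, and set
$$\eta=\frac1{\lceil100/\varepsilon\rceil},\qquad k=\Big\lceil\frac{10H_n}{\eta}\Big\rceil,\qquad\gamma=\frac{10}k,\qquad\delta=\frac1{k^2}.$$
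The biased linkage is
$$U(A,B)=\frac{\|\mu_A-\mu_B\|^2}{f(|A|)+f(|B|)},\qquad f(a)=\frac{g(a)}a,\qquad g(a)=1-\gamma H_a .$$
On $\{1,\dots,n\}$ the function $g$ is decreasing and lies in $[1-\eta,1]$. Hence
$$(1-\eta)U\le W\le U.\tag{2}$$
Values and floors refer to $U$ unless stated otherwise. The initial floor is at least $1/2$, and every value is at most $n\Phi^2$.

The procedure $\mathrm{Raise}(t,p)$ tries to raise the floor from $t$ to $T=(1+\delta)t$. A pair of clusters is *low* if its value is less than $T$. The procedure runs through the sizes $s=1,2,4,\dots$. For the current $s$, a cluster is *light* if its size is in $[s,2s)$, *medium* if its size is in $[2s,2ks)$, and *heavy* if its size is at least $2ks$. Every round draws a fresh sample that contains each low pair independently with probability $p$. There are two kinds of round.

1. **Match.** A low pair is *eligible* if it joins a light cluster to a light or medium cluster. Find a maximal matching among the sampled eligible pairs, and merge the matched pairs.

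2. **Propose.** Some light clusters are *open*. Each open cluster considers its sampled pairs with heavy clusters and proposes along the one of least value, breaking ties by index. If it has no such pair, it is closed. Each heavy cluster that receives proposals *absorbs* one proposer, that is, merges with it. Its other proposers are divided into groups of $k$, with fewer than $k$ left over. In each group, all pairs are evaluated and the pair of least value is merged.

**Algorithm 1: Raise$(t,p)$**

1. **for** $s=1,2,4,\dots$ while $s\le n$:
2. &emsp; perform $2k$ Match rounds
3. &emsp; open every light cluster
4. &emsp; **while** some cluster is open, perform a Propose round

**Algorithm 2: Threshold Agglomerative Clustering (TAC)**

1. **for** $t=\frac12(1+\delta)^i$, $i=0,1,\dots$, up to and including the first $t\ge2n\Phi^2$:
2. &emsp; run $\mathrm{Raise}(t,n^{-1/2})$, and after each of its rounds perform the following *repair*:
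3. &emsp;&emsp; **for** $t'=(1-26\eta)(1+\delta)^jt$, $j=0,1,\dots$, while $t'<(1-\eta)t$: run $\mathrm{Raise}(t',1)$

We call the rounds in line 2 *outer* rounds. Each call of Raise keeps its own record of open clusters. A newly merged cluster is open for a call if it is light for that call and one of its two parts was open.

*Deterministic TAC* runs $\mathrm{Raise}(t,1)$ for the same thresholds $t$, with no repairs.

## 4 Theoretical Results

Our main result is the following.

**Theorem 1.** *For $n$ points in $\mathbb R^d$, with $d$ arbitrary, a $(1+\varepsilon)$-approximate hierarchy for Ward's linkage can be computed in $\tilde O(1)$ depth*

*(a) deterministically, with $\tilde O(\min\{dn^2,\,2^{O(d)}n\})$ work;*

*(b) with high probability, with $\tilde O(dn^{2-\Omega(\varepsilon)})$ expected work.*

We first prove that TAC is correct for every outcome of the sampling. We then bound the number of rounds and the number of pairs that the sampling overlooks. These bounds give the runtime. Lastly we treat the other linkages.

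### 4.1 Proof of Correctness

The merges of a round form a matching. We regard them as performed one at a time, in any order.

**Theorem 2.** *TAC and deterministic TAC return $(1+\varepsilon)$-approximate hierarchies for Ward's linkage.*

The proof uses three lemmas. The first describes the effect of one merge.

**Lemma 3.** *Let $A,B,C\subseteq X$ be disjoint and nonempty, with sizes $a,b,c$. Put $\lambda=a/(a+b)$, $\lambda'=1-\lambda$ and $u=U(A,B)$. Suppose that $U(A,C),U(B,C)\ge\theta\ge0$.*

*(i) If $u\le(1+2\gamma\lambda\lambda')\theta$, then $U(A\cup B,C)\ge\theta$.*

*(ii) If $b\le a$ and $u\le U(B,C)$, then $U(A\cup B,C)\ge\theta$.*

*(iii) If $u\le\theta+\sigma$ with $\sigma\ge0$, then $U(A\cup B,C)\ge\theta-2\sigma$.*

*Proof.* Let
$$\kappa=\lambda\lambda'\big(f(a)+f(b)\big)=\frac{\lambda'g(a)+\lambda g(b)}{a+b}\le\frac1{a+b}.$$
Since $H_{a+b}-H_a\ge\lambda'$ and $H_{a+b}-H_b\ge\lambda$,
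$$\lambda f(a)+\lambda'f(b)-\kappa-f(a+b)=\frac{\lambda g(a)+\lambda'g(b)-g(a+b)}{a+b}\ge\frac{2\gamma\lambda\lambda'}{a+b}\ge2\gamma\lambda\lambda'\kappa .$$
From $\mu_{A\cup B}=\lambda\mu_A+\lambda'\mu_B$ we get
$$\begin{aligned}
\|\mu_{A\cup B}-\mu_C\|^2&=\lambda\|\mu_A-\mu_C\|^2+\lambda'\|\mu_B-\mu_C\|^2-\lambda\lambda'\|\mu_A-\mu_B\|^2\\
&\ge\theta\big(\lambda f(a)+\lambda'f(b)+f(c)\big)+\lambda'f(b)\big(U(B,C)-\theta\big)-\kappa u .
\end{aligned}$$
Combining the last two displays,
$$\big(f(a+b)+f(c)\big)\big(U(A\cup B,C)-\theta\big)\ \ge\ \kappa\big((1+2\gamma\lambda\lambda')\theta-u\big)+\lambda'f(b)\big(U(B,C)-\theta\big).$$
In case (i), both terms on the right are nonnegative. In case (ii), $\lambda'f(b)=g(b)/(a+b)\ge\kappa$, so the right side is at least $\kappa(U(B,C)-u)\ge0$. In case (iii), it is at least $-\kappa\sigma\ge-2f(a+b)\sigma$. ∎

The second lemma shows that each group of proposers contains a suitable pair.

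**Lemma 4.** *Every merge in a round of $\mathrm{Raise}(t,p)$ has value at most $(1+3/k)t$. Every such merge other than an absorption has value at most $(1+2\gamma\lambda\lambda')t$, where $\lambda,\lambda'$ are the relative sizes of its parts.*

*Proof.* Absorptions and Match merges have value below $T=(1+\delta)t$. In a Match merge the sizes differ by a factor of at most $2k$. Hence $\lambda\lambda'\ge1/(8k)$ and $2\gamma\lambda\lambda'\ge\delta$.

Now let $B_1,\dots,B_k$ be a group proposing to a heavy cluster $A$. Put $v_i=\mu_{B_i}-\mu_A$ and $f_i=f(|B_i|)$. Since $|A|\ge k|B_i|$, we have $f(|A|)\le f_i/k$, and so $\|v_i\|^2\le(1+1/k)Tf_i$. Therefore
$$\sum_{i<j}\|v_i-v_j\|^2\le k\sum_i\|v_i\|^2\le(k+1)T\sum_if_i=\frac{k+1}{k-1}\,T\sum_{i<j}(f_i+f_j).$$
Some pair in the group thus has value at most $\frac{k+1}{k-1}(1+\delta)t\le(1+3/k)t$, as $k\ge1000$. For two light clusters $\lambda\lambda'\ge2/9$, so $2\gamma\lambda\lambda'\ge40/(9k)>3/k$. ∎

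To account for the pairs that a call of $\mathrm{Raise}(t,p)$ overlooks, we *mark* some pairs of current clusters. Marks are used only in the analysis. Initially, the marked pairs are those of value less than $t$. In each round, after the merges are chosen and before they are performed, we add marks as follows.

- In a Match round, we mark every eligible pair with both ends unmatched.
- In a Propose round, for each cluster that was open at the start of the round, we order its low pairs with heavy clusters by value, breaking ties by index. We mark those that precede the first sampled one, or all of them if none was sampled.

When $A$ and $B$ merge, $\{A\cup B,C\}$ is marked exactly when $\{A,C\}$ or $\{B,C\}$ was marked. A merge therefore never increases the number of marked pairs.

**Lemma 5.** *Run $\mathrm{Raise}(t,p)$ from any clustering, and allow it to be interrupted between rounds by arbitrary merges of value at most $t$. At every moment, all pairs of value less than $t$ are marked. At the end, all pairs of value less than $T$ are marked.*

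*Proof.* We show by induction that every merge of two clusters $A,B$ satisfies
$$U(A\cup B,C)\ge\min\{U(A,C),U(B,C)\}\quad\text{whenever }\{A\cup B,C\}\text{ is unmarked.}\tag{3}$$
We first draw consequences that hold as long as all earlier merges satisfy (3).

Trace an unmarked pair $\{A,B\}$ backwards in time. By (3), at every earlier moment of the call it has an *ancestor*: an unmarked pair $\{A',B'\}$ of clusters current at that moment, with $A'\subseteq A$, $B'\subseteq B$ and $U(A',B')\le U(A,B)$. The ancestors can be chosen nested. In particular, every unmarked pair has value at least $t$. We also obtain the following facts about iteration $s$.

**(I1)** *Both clusters of an unmarked low pair have size at least $s$.*

For $s=1$ this is trivial. For larger $s$ it holds at the start of the iteration, by (I1) and (I3) for $s/2$. It persists because ancestors are subsets.

**(I2)** *After the Match rounds, an unmarked low pair with one light cluster has a heavy cluster at its other end.*

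Suppose that $\{A,B\}$ is unmarked and low, $B$ is light, and $A$ is not heavy. Consider its ancestor just after the marking in each of the $2k$ Match rounds. By (I1) this ancestor is eligible. It is unmarked, so one of its ends is matched and gains at least $s$ points. Hence $|A|+|B|\ge2s+2ks$. This contradicts $|B|<2s$ and $|A|<2ks$.

**(I3)** *At the end of the iteration, no unmarked low pair contains a light cluster.*

Suppose that $\{A,B\}$ is such a pair, with $B$ light. By (I1), the ancestors of $B$ in this iteration are all light. One of them was opened in line 3, and a light cluster formed from an open one is open. No cluster is open at the end, so one of these ancestors was closed in some round. In that round all of its low pairs with heavy clusters were marked. By (I2) these include the ancestor of $\{A,B\}$, a contradiction.

We now prove (3) for the next merge. If $\{A\cup B,C\}$ is unmarked, then so are $\{A,C\}$ and $\{B,C\}$. Thus $\theta=\min\{U(A,C),U(B,C)\}\ge t$. If the merge is an interruption, a Match merge or a group merge, Lemma 3(i) applies, by the hypothesis on interruptions and by Lemma 4.

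Otherwise a heavy cluster $A$ absorbs a proposer $B$. Let $\{B,C'\}$ be the ancestor of $\{B,C\}$ just after this round's marking. If it is not low, then $U(B,C')\ge T>U(A,B)$. If it is low, then $C'$ is heavy by (I2), and $U(B,C')\ge U(A,B)$ because the pair is unmarked. In both cases $U(B,C)\ge U(B,C')\ge U(A,B)$, so Lemma 3(ii) gives (3).

This completes the induction. The last iteration has $2s>n$, so (I1) and (I3) leave no unmarked low pair. ∎

*Proof of Theorem 2.* When $p=1$, no round adds a mark. By Lemma 5, if $\mathrm{Raise}(t,1)$ starts with floor at least $t$, then the floor stays at least $t$ and ends at least $(1+\delta)t$. By Lemma 4, each of its merges is within a factor $1+3/k\le1+\eta$ of the floor. By induction, this applies to every call in deterministic TAC.

For TAC, we claim that each outer round at threshold $t$ starts with floor at least $(1-2\eta)t$. This holds for the first round. Suppose that it holds for a given round, whose merges have value at most $(1+\eta)t$. By Lemma 3(iii) with $\sigma=3\eta t$, the value between a new cluster and any old cluster disjoint from it is at least $(1-8\eta)t$. A second application, with $\sigma=9\eta t$, shows that the value between two new clusters is at least $(1-26\eta)t$. So the floor is at least $(1-26\eta)t$ throughout the round.

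The first paragraph now applies to each call in the ensuing repair. The repair therefore ends with floor at least $(1-\eta)t\ge(1-2\eta)(1+\delta)t$. This proves the claim for the next outer round, whether or not the threshold increases.

Both algorithms end with no pair of value at most $n\Phi^2$, so a single cluster remains. By (2), every merge has Ward value within a factor
$$\frac{1+\eta}{(1-26\eta)(1-\eta)}\le1+40\eta\le1+\varepsilon$$
of the least current Ward value. ∎

### 4.2 Speedup guarantees

**Theorem 6.** *Deterministic TAC takes $O(\varepsilon^{-3}\log^5n\log(n\Phi))$ rounds. TAC takes the same order of outer rounds, and each repair takes $O(\varepsilon^{-2}\log^5n)$ rounds. Moreover, there is a random variable $Z$ with $\mathbb E Z=\tilde O(n^{3/2})$ such that, at every moment of TAC, at most $Z$ pairs have value below the current outer threshold $t$.*

We use the filtering lemma of Lattanzi et al. (2011) in the following form.

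**Lemma 7.** *In a graph with at most $n$ vertices, sample each edge independently with probability $p$, and take any maximal matching of the sample. The expected number of edges of the graph with both ends unmatched is $O(n/p)$.*

*Proof.* The unmatched vertices span no sampled edge. A fixed vertex set that spans more than $2n/p$ edges has this property with probability at most $e^{-2n}$. The expectation is therefore at most $2n/p+n^22^ne^{-2n}$. ∎

*Proof of Theorem 6.* In a Propose round, a heavy cluster with $q\ge1$ proposers causes at least $1+\lfloor(q-1)/k\rfloor\ge q/k$ of them to merge. The resulting clusters are not light. Open clusters that do not propose are closed, and repairs do not increase the number of open clusters. This number thus shrinks by a factor $1-1/k$ per round, and a call of Raise has $O(k\log^2n)$ rounds. There are $O(k^2\log(n\Phi))$ thresholds $t$, and a repair makes $O(\eta k^2)$ calls. Since $k=O(\varepsilon^{-1}\log n)$, the round bounds follow.

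Merges in a repair have value at most $(1+3/k)(1-\eta)t\le t$. Hence Lemma 5 applies to each outer call, with the repairs as interruptions. Let $Z$ be the total number of marks added in outer rounds. The first outer call starts with no marked pair. By Lemma 5, the pairs initially marked in a later outer call were marked at the end of the previous one. So outer calls never have more than $Z$ marked pairs, and these include all pairs of value below $t$.

Given the past, a Match round adds $O(n/p)$ marks in expectation, by Lemma 7. A Propose round adds at most $1/p$ marks per open cluster in expectation. With $p=n^{-1/2}$ we get $\mathbb EZ=\tilde O(n^{3/2})$. ∎

### 4.3 Runtime analysis

A repair needs all of its low pairs. These can be found quickly because few pairs lie below a slightly larger threshold. We state the primitive in a form that also serves the other linkages.

**Lemma 8.** *Let $V$ be either $U$ or a function $V(A,B)=\|z_A-z_B\|^2+v_A+v_B$, with given $z_A\in\mathbb R^d$ and $v_A\ge0$. Let $P,Q$ be lists of at most $n$ clusters, with repetitions allowed, and let $T>0$. Let $N$ be the number of pairs in $P\times Q$ with $V<(1+\eta/2)T$. With high probability, all pairs in $P\times Q$ with $V<T$ can be listed in $\tilde O(1)$ depth and $\tilde O\big(d(n^{2-\Omega(\varepsilon)}+Nn^{1/4})\big)$ work.* [Proof in Section 5.]

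*Proof of Theorem 1.* Given its sample $S$, a round takes $\tilde O(1)$ depth and $\tilde O(|S|+nd)$ work. This includes evaluating the $O(nk)$ pairs inside groups and updating the centroids. By Theorems 2 and 6, it remains to produce the samples.

For (a), we can evaluate all pairs with $O(dn^2)$ work. Section 5 gives the alternative with $\tilde O(2^{O(d)}n)$ work.

For (b), an outer round draws each pair of clusters with probability $n^{-1/2}$, using geometric gaps and prefix sums. It evaluates the drawn pairs and keeps the low ones. The expected work is $\tilde O(dn^{3/2})$.

A round of a repair needs the pairs of value below $T'=(1+\delta)t'$, where
$$(1+\eta/2)T'\le(1+\eta/2)^2(1-\eta)t\le t .$$
Apply Lemma 8 with $P$ and $Q$ both equal to the list of current clusters. By Theorem 6, $N\le2Z+n$, so the expected work is $\tilde O\big(d(n^{2-\Omega(\varepsilon)}+n^{7/4})\big)$.

Each listing uses fresh randomness, so with high probability all of them succeed. The round bounds hold even if one fails, and no round costs more than $\tilde O(dn^2)$. Failures therefore contribute negligibly to the expected work. ∎

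### 4.4 Other linkages

We begin with a negative result. The Orthogonal Vectors conjecture, which follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005), asserts the following. For no $\alpha>0$ can a randomized algorithm decide in time $O(m^{2-\alpha})$ whether two sets of $m$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2m\rceil$, contain an orthogonal pair with one vector from each set.

**Theorem 9.** *Under the Orthogonal Vectors conjecture, for no $\alpha>0$ can a $1.1$-approximate hierarchy for complete linkage be computed in time $O(n^{2-\alpha})$, even when $d=O(\log^2n)$ and $\Phi=4$.* [Proof in supplementary material.]

This is the only obstruction among the linkages of Table 1.

**Theorem 10.** *For average and weighted linkage, a $(1+\varepsilon)$-approximate hierarchy can be computed with high probability in $\tilde O(1)$ depth and $\tilde O(dn^{2-\Omega(\varepsilon)})$ expected work. For complete linkage, one can be computed deterministically in $\tilde O(1)$ depth and $\tilde O(dn^2)$ work.*

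We need a parallel version of a standard embedding.

**Lemma 11.** *In $\tilde O(1)$ depth and $\tilde O(nd)$ work, one can compute $\varphi:X\to\mathbb R^{O(\eta^{-2}\log n)}$ such that, with high probability, $\|\varphi(x)-\varphi(y)\|^2\in(1\pm\eta)\|x-y\|$ for all $x,y\in X$.* [Proof in supplementary material.]

*Proof of Theorem 10.* For average and weighted linkage, $W(A,B)=\mathbb E\|x-y\|$, where $x$ and $y$ are drawn independently from distributions on $A$ and $B$. For average linkage these are uniform. For weighted linkage, a cluster's distribution is the equal mixture of those of its two children. We work with
$$V(A,B)=\mathbb E\|\varphi(x)-\varphi(y)\|^2=\|z_A-z_B\|^2+v_A+v_B,$$
where $z_A=\mathbb E\varphi(x)$ and $v_A=\mathbb E\|\varphi(x)\|^2-\|z_A\|^2$. Both moments are maintained by averaging. The function $V$ obeys the same update formula as $W$, so it is reducible. Also $V\in(1\pm\eta)W$, and the triangle inequality for $W$ gives
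$$V(B,B')\le2\big(V(A,B)+V(A,B')\big).\tag{4}$$
For complete linkage put $V=W$.

Values now refer to $V$, and they lie in $[1/2,2\Phi]$. The algorithm works in phases. A phase starts with floor at least $t$ and sets $T=(1+\eta)t$. It makes merges of value at most $(1+4\eta)(1+\eta)T$ and ends with floor at least $(1+\eta/2)t$. By reducibility the floor never falls. So $\tilde O(1)$ phases suffice, and the approximation factor for $W$ is at most $(1+4\eta)(1+\eta)^3/(1-\eta)\le1+\varepsilon$. It remains to implement a phase.

**Covering matchings.** Suppose we have at most $n$ items, each standing for a cluster, and some of them are *designated*. A pair of distinct items is *allowed* if at least one is designated. A *covering matching* is a matching of allowed pairs of value below $(1+\eta)T$ that touches every allowed pair of value below $T$.

For complete linkage we find one by evaluating all pairs, which takes $\tilde O(dn^2)$ work. For the other two linkages, sample the allowed pairs of value below $(1+\eta)T$ with probability $n^{-1/2}$, and take a maximal matching. By Lemma 7, $O(n^{3/2})$ such pairs remain untouched in expectation. Lemma 8, applied to the unmatched designated items and all unmatched items, lists those of value below $T$. We add a maximal matching of these. The expected work is $\tilde O(n^{2-\Omega(\varepsilon)})$.

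**Weighted and complete linkage.** The items are the clusters, all designated. We merge along a covering matching in each of $R=\lceil4\log_2n\rceil$ rounds.

Let $A,B$ be distinct clusters at the end. Define $A=A_R\supseteq\dots\supseteq A_0$ as follows. If $A_r$ was formed in round $r$, a fair coin selects one of its children as $A_{r-1}$. Otherwise $A_{r-1}=A_r$. There are at most $n$ outcomes, and an outcome that uses $\ell$ coins has probability $2^{-\ell}$. The expected number of coins is thus the entropy of the outcome, which is at most $\log_2n$.

Define $B_r$ in the same way, independently. For some $r$, with probability at least $1/2$ neither sequence uses a coin at step $r$. In that event $A_{r-1}$ and $B_{r-1}$ were both unmatched in round $r$, so their value is at least $T$. For both linkages,
$$V(A,B)\ge\mathbb E\,V(A_{r-1},B_{r-1})\ge(t+T)/2=(1+\eta/2)t .$$

**Average linkage.** For each $s=1,2,4,\dots$ with $s\le n$, we perform $1+\lceil\log_{1+\eta/2}n\rceil$ rounds. In a round, a cluster of size $a\ge s$ is represented by $\lceil\eta a/(2s)\rceil\le a$ items. A light cluster, of size in $[s,2s)$, has one item, and these are the designated items. On the clusters, a covering matching forms disjoint stars with light leaves. We merge each star into one cluster, recording its leaves as joining the center in any order.

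When a leaf $B$ joins the center $A$, the earlier leaves have total size at most $\eta|A|$. By (4), each of them has value at most $4(1+\eta)T$ to $B$. The merge therefore has value at most $(1+4\eta)(1+\eta)T$.

We claim that after iteration $s$, both clusters of any pair of value below $T$ have size at least $2s$. Suppose that $\{A,B\}$ violates this, with $|B|<2s$. By reducibility it has nested ancestors of value below $T$ in every round of the iteration, and by induction their sizes are at least $s$. The ancestor of $B$ is light. It is never matched, since it would then reach size $2s$. So in each round every item of the ancestor of $A$ is matched, and that cluster grows by a factor of at least $1+\eta/2$. This gives $|A|>n$, a contradiction. After the last iteration, the floor is at least $T$. ∎

#### 4.4.1 Stable Trees

Sumengen et al. (2021) showed that on *stable* trees, RAC takes as many rounds as the height of the tree. If we add a margin to their definition, we obtain the exact tree in polylogarithmic depth, whatever its height.

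**Definition 2.** Let $W$ be average linkage. A binary cluster tree is *$\varepsilon$-stable* if $(1+\varepsilon)W(A,Y\setminus A)<W(A,B)$ for all disjoint nodes $Y,Y'$ and all nonempty $A\subsetneq Y$ and $B\subseteq Y'$.

**Theorem 12.** *An $\varepsilon$-stable tree is the only $(1+\varepsilon)$-approximate hierarchy for average linkage. On such inputs, the algorithm of Theorem 10 returns the exact HAC hierarchy with high probability.*

*Proof.* Suppose that all current clusters are nodes of the tree, and that $A,B$ are current clusters that are not siblings. After exchanging their names if necessary, $B$ is disjoint from the parent $Y$ of $A$. The set $Y\setminus A$ is a union of current clusters. By averaging, one of them, $C$, satisfies $W(A,C)\le W(A,Y\setminus A)<W(A,B)/(1+\varepsilon)$. So $A$ and $B$ cannot be merged, and by induction only siblings are ever merged. ∎

## 5 Implementation

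This section supplies the two geometric primitives used in Section 4.3.

**Listing close pairs.** We reduce listing to detection by the standard method of splitting the input into blocks.

*Proof of Lemma 8.* Put $\beta=1+\eta/10$. We first split each list into $\tilde O(1)$ classes and assign a radius $r$ to each pair of classes.

- For $V=U$, let $z_A=\mu_A$, and let $f(|A|)$ vary by a factor of at most $\beta$ within a class. Put $r^2=T(f_1+f_2)$, where $f_1,f_2$ are the largest values of $f$ in the two classes.
- Otherwise, discard the clusters with $v_A\ge T$. Classify the rest by $v_A$ rounded down to a multiple of $\eta T/10$. Put $r^2=T-\bar v_1-\bar v_2$, where $\bar v_1,\bar v_2$ are the rounded values, and skip the pair of classes if this is not positive.

In both cases, $V(A,B)<T$ implies $\|z_A-z_B\|\le r$. Conversely, $\|z_A-z_B\|\le\beta r$ implies $V(A,B)<(1+\eta/2)T$, because $\beta^3$ and $\beta^2+\eta/5$ are both less than $1+\eta/2$.

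Split each class into blocks of at most $m=\lceil n^{1/8}\rceil$ vectors, using $O(n/m)$ blocks. On each pair of blocks we run a *test* that may report a pair at distance at most $\beta r$. If some pair is at distance at most $r$, the test reports a pair with high probability. Whenever it reports, we evaluate all pairs in the two blocks. At most $N$ tests report, so these evaluations cost $O(dNm^2)=O(dNn^{1/4})$.

For the test, use the hash function $z\mapsto\lfloor(\xi\cdot z+w)/r\rfloor$ of Datar et al. (2004), where $\xi$ is a standard Gaussian vector and $w$ is uniform in $[0,r]$. Two vectors at distance $xr$ collide with probability $q(x)=\mathbb E\max\{0,1-x|G|\}$, where $G$ is standard normal. On $[1,2]$, $q$ is bounded away from $0$ and $1$, and its derivative is at most a negative constant. Hence $\rho=\ln q(1)/\ln q(\beta)=1-\Omega(\varepsilon)$.

Build $L=\lceil m^\rho/q(1)\rceil$ independent tables, each keyed by $\lceil\ln m/\ln(1/q(\beta))\rceil$ such functions. A fixed pair at distance at most $r$ collides in some table with probability at least $1-1/e$. Pairs at distance above $\beta r$ produce at most $mL$ collisions in expectation. Using sorting and prefix sums, examine the first $4mL+1$ collisions between the two blocks, or all of them if there are fewer. If a pair within distance $r$ exists, this finds one within distance $\beta r$ with probability at least $1-1/e-1/4$. We repeat $O(\log(nd\Phi/\varepsilon))$ times in parallel.

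A test takes $\tilde O(1)$ depth and $\tilde O(dm^{1+\rho})$ work. All tests together take $\tilde O(dn^2m^{\rho-1})=\tilde O(dn^{2-\Omega(\varepsilon)})$ work. ∎

**Low dimensions.** Consider a round of deterministic TAC, where the floor is at least $t$. The round uses only low pairs that join a light cluster to a cluster of size at least $s$. The centroids of such a pair are within squared distance $2T/s\le4t/s$. Two light centroids are at squared distance more than $t/(4s)$.

A grid of side $\sqrt{t/(4sd)}$ therefore has at most one light centroid per cell. The cell indices of a relevant pair differ by at most $5d$ in $\ell_1$ norm, and there are at most $2^d\binom{6d}{d}=2^{O(d)}$ such offsets. Looking up every offset for every cluster, by sorting, finds all relevant pairs with $\tilde O(2^{O(d)}n)$ work. We use this method only when $d=O(\log n)$, so the depth is $\tilde O(1)$. This completes the proof of Theorem 1(a).

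**Faster sequential algorithms.** The algorithms of Abboud et al. (2019) make their nearest neighbor queries one at a time, and hashing then saves an amount of order $\varepsilon$ in the exponent. Our queries come in batches, so faster offline methods apply.

**Theorem 13.** *For every fixed $\varepsilon\in(0,1/2]$, a $(1+\varepsilon)$-approximate hierarchy for Ward's, average or weighted linkage can be computed with high probability in expected time $\tilde O\big(dn^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}\big)$.*

*Proof.* Alman et al. (2016, Theorem 1.5) prove the following for fixed $\varepsilon'$. Given $m$ red and $m$ blue points in $\{0,\dots,M-1\}^d$, a $(1+\varepsilon')$-approximate Euclidean nearest blue neighbor of every red point can be found in randomized time
$$\big(dm+m^{2-\Omega(\varepsilon'^{1/3}/\log(1/\varepsilon'))}\big)\operatorname{polylog}(mM).$$
We use this as the test in Lemma 8. Round the vectors to a grid of side $\eta r/(100\sqrt d)$, which changes distances by at most $\eta r/100$. Take $\varepsilon'=\eta/20$, and check the returned pairs exactly. If some pair is within distance $r$, then some returned pair is within distance $\beta r$.

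In our applications $T\ge1/4$ and $r^2\ge T\min\{1/n,\eta/10\}$, and the vectors are within distance $O(\Phi)$ of one another. So $M$ is polynomial in $nd\Phi/\varepsilon$. Summing over the $\tilde O(n^2/m^2)$ tests gives the stated bound. All other steps take $\tilde O(dn^{7/4})$ expected time. ∎

## 6 Conclusion

We have shown that $(1+\varepsilon)$-approximate HAC with Ward's, average or weighted linkage can be computed with subquadratic work and polylogarithmic depth, for every point set of polynomially bounded aspect ratio in every dimension. Complete linkage admits the same depth but, conditionally, not the same work. The powers of $\log n$ in our bounds are large, the saving in the exponent is small when $\varepsilon$ is small, and we have not evaluated the algorithms experimentally. We leave open whether a large constant approximation for Ward's linkage is possible with nearly linear work and polylogarithmic depth in high dimensions.

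## Supplementary material

### Proof of Theorem 9

We encode each vector as a small set of points, so that the closest pair of sets reveals an orthogonal pair. Abboud et al. (2020) used this strategy for clustering in planar graph metrics.

Call the two input sets *left* and *right*. Let $e_1,\dots,e_D,e_L,e_R$ be orthonormal. For a left vector $x$ and a right vector $y$, put
$$P_x=\{e_i:x_i=1\}\cup\{e_L,-e_L\},\qquad P_y=\{-e_i:y_i=1\}\cup\{e_R,-e_R\}.$$
The largest squared distance between two of these sets is $2$ if they come from an orthogonal left–right pair, and $4$ otherwise.

Give each of the $2m$ input vectors $x$ a tag $\tau_x\in\mathbb R^{O(\log m)}$, so that all squared distances between tags lie in $[5.9,6.1]$. Independent random sign vectors, scaled to squared length $3$, achieve this with high probability. Let $C_x=\{\tau_x\}\times P_x$, and let $X$ be the union of these sets. Then $n\le2m(D+2)$, $d=O(\log^2n)$, and all distances lie in $[1,4]$.

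Consider a $1.1$-approximate order of merges. Squared distances inside each $C_x$ are at most $4$. Squared distances between different sets are at least $5.9>1.1^2\cdot4$. Hence every $C_x$ becomes a cluster before any merge joins two different sets.

At that moment, an orthogonal left–right pair has squared linkage at most $8.1$. Every other pair has squared linkage at least $9.9>1.1^2\cdot8.1$. So if an orthogonal pair exists, the next merge joins one.

Given the hierarchy, we find every node whose two children lie inside two different sets $C_x,C_y$, and test whether $x,y$ is an orthogonal left–right pair. This takes $O(nD)$ time and decides the instance. An $O(n^{2-\alpha})$ time clustering algorithm would therefore solve Orthogonal Vectors in time $O(m^{2-\alpha'})$ for some $\alpha'>0$. ∎

### Proof of Lemma 11

Let $m=\lceil C\eta^{-2}\log n\rceil$ for a large constant $C$, and let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^d$. By Gaussian concentration and a union bound, with high probability all $x,y\in X$ satisfy
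$$\Lambda(x,y):=\frac{\sqrt{\pi/2}}m\sum_{i=1}^m|\xi_i\cdot(x-y)|\in(1\pm\eta/3)\|x-y\| .$$
Let $b_{ij}$, for $i,j\le m$, be independent two-sided standard Brownian motions. Define
$$\varphi_j(x)=\frac{(\pi/2)^{1/4}}m\sum_{i=1}^mb_{ij}(\xi_i\cdot x),\qquad j=1,\dots,m .$$
Given the $\xi_i$, the differences $\varphi_j(x)-\varphi_j(y)$ are independent centered Gaussians of variance $\Lambda(x,y)/m$. By the chi-squared tail bound, with high probability $\|\varphi(x)-\varphi(y)\|^2\in(1\pm\eta/3)\Lambda(x,y)$ for all pairs. Together the two estimates give the claimed distortion.

To evaluate $b_{ij}$ at its $n$ arguments, sort them, draw independent Gaussian increments, and take prefix sums. This determines $b_{ij}$ up to an additive constant, which does not affect distances. The total work is $\tilde O(nd)$ and the depth is $\tilde O(1)$. ∎
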